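# The Minimax Error of Anomaly Proportion Estimation with Many Known Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanderson and Scott estimate the proportion of an unobserved class by subtracting $K$ mixture proportion estimates from one. The biases of these estimates are known to accumulate, and this paper determines how much of the accumulation is unavoidable. Suppose each known class has proportion at most $2/K$, has $m$ labeled examples, and puts mass at least $a$ on an unknown cell that no other class uses. With $n$ unlabeled examples, the minimax error is
$$
\rho=\min\left\{1,\ \sqrt{\frac{1/m+K/n}{a\,(1+\sqrt a\log K)}}+\frac1{a^{3/4}m}\right\},
$$
up to factors of order $\log^2(1/(a\rho))$, for all $K,m,n$ and all small $a$. Thus subtraction is nearly optimal until $K$ is exponential in $a^{-1/2}$. Beyond that point the biases can be made to cancel, but no number of classes and no amount of test data removes the term $a^{-3/4}/m$. The same rate governs error estimation for multiclass anomaly rejection.

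## 1 Introduction

This paper concerns class proportion estimation (CPE) when one class has no training data. Sanderson and Scott (2014) gave a consistent method for this problem and used it for multiclass anomaly rejection. We ask how far any method can improve on theirs when the known classes are numerous.

The problem is as follows. There are $M=K+1$ classes, of which the last is the anomaly class. The learner receives independent samples
$$
X^i_1,\dots,X^i_m\overset{iid}{\sim}P_i\quad(1\le i\le K),\qquad
X^0_1,\dots,X^0_n\overset{iid}{\sim}P_0=\sum_{i=1}^M\pi_iP_i,
$$
and must estimate $\pi_M$. Sanderson and Scott estimate $\pi_1,\dots,\pi_K$ separately and report $1-\sum_i\hat\pi_i$.

Each $\hat\pi_i$ is a minimum of noisy ratios, so the errors tend to share a sign. Garg et al. (2022) observed that this makes the method unreliable for large $K$. However, only the sum is needed. One might hope to replace each $\hat\pi_i$ by a noisier but nearly unbiased estimate, and let the $K$ classes average out the noise.

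Our main result is a lower bound on every estimator, together with estimators that match it up to logarithms. For $n\ge mK$ and $m\ge a^{-1/2}$, the rate has three regimes, each capped at one.

| Number of known classes | Rate | Attained by |
|---|---|---|
| $\log K\le a^{-1/2}$ | $(am)^{-1/2}$ | subtraction |
| $a^{-1/2}\le\log K\le m$ | $a^{-3/4}(m\log K)^{-1/2}$ | bias cancellation |
| $\log K\ge m$ | $a^{-3/4}m^{-1}$ | bias cancellation |

The exponents have the following origin. A class proportion is a minimum over about $1/a$ cells. Deciding whether any of these cells falls below a threshold requires interactions among about $D=a^{-1/2}$ cells at a time. Resolving one cell to relative accuracy $\epsilon$ requires frequencies of order $1/(\epsilon\sqrt a)$ in the variable $\sqrt{P_i(x)}$. Frequencies from different cells add in Euclidean norm, and $m$ observations reveal frequencies only up to order $m$. This gives $m\approx\sqrt D/(\epsilon\sqrt a)=a^{-3/4}/\epsilon$.

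## 2 Related Work

Blanchard et al. (2010) gave a universally consistent estimator of a single mixture proportion and showed that convergence can be arbitrarily slow. Scott (2015) and Ramaswamy et al. (2016) obtained rates under anchor or separability conditions. Garg et al. (2022) proposed a two-stage method to reduce the accumulation of bias and proved finite-sample upper bounds. Maity et al. (2022) found minimax classification rates under label shift with every class observed. We know of no earlier lower bound for the anomaly proportion that captures the joint effect of $K$ and $a$.

Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use Chebyshev priors like those in our Lemma 1. For $K$ binomial populations with $m$ trials each, the scales $1/m$ and $(m\log K)^{-1/2}$ were found by Tian et al. (2017) and Vinayak et al. (2019).

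The closest statistical result is that of Lin et al. (2026). They obtain complete rates for averages of piecewise polynomial functions of a binomial parameter. They also treat plurality votes among several categories, with constants depending on the number of categories. Our rate has the same shape in $m$ and $K$ when $a$ is fixed. The new content is the dependence on $a$, including the threshold $\log K\approx a^{-1/2}$, and the treatment of overlapping classes that share one test sample. For the largest probability of a single distribution, where no averaging is possible, see Adibi and Krysta (2026) and Wang (2026).

The exponent $3/4$ is known in Boolean complexity from the approximate degree of surjectivity (Sherstov, 2018; Bun et al., 2018). We borrow two ideas from that work. Following Sherstov, our estimator expands a Chebyshev approximation of OR (Nisan and Szegedy, 1994) into short products. Our priors are a continuous analogue of the dual block composition used by Bun et al. Degree bounds alone do not control variance or total variation for finite $K$, so we prove what is needed directly.

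## 3 Mixture Proportion Estimation with Anchors

Let $\mathcal X$ be a countably infinite set of *cells*, such as words or the cells of a partition. We impose two conditions.

**(C)** For each $i\le K$ there is an unknown cell $x_i$, called an *anchor*, with $P_i(x_i)\ge a$ and $P_l(x_i)=0$ for all $l\in\{1,\dots,M\}\setminus\{i\}$.

**(D)** For each $i\le K$, $\pi_i\le 2/K$.

Condition **(C)** quantifies the support condition **(B)** of Sanderson and Scott for the known classes. Away from the anchors, the classes may overlap arbitrarily. Condition **(D)** prevents a few known classes from carrying most of the mass.

Throughout, $c,C$ denote positive absolute constants, and $0<a\le a_0$ for a sufficiently small absolute constant $a_0$. We write $m_*=\min\{m,n/K\}$. For $0<\epsilon\le1/2$, we write $\ell=\log(1/(a\epsilon))$.

Set $w_i=K\pi_i\in[0,2]$ and $r(x)=KP_0(x)$. Then
$$
r(x)\ge w_iP_i(x)\quad\text{for all }x,\text{ with equality at }x_i. \tag{1}
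$$
A cellwise version of the Sanderson–Scott estimator is therefore $\hat\pi_i=\hat w_i/K$, where
$$
\hat w_i=\min\Big\{2,\ \min_{x:\,\hat P_i(x)\ge a/2}\frac{K\hat P_0(x)}{\hat P_i(x)}\Big\}
$$
and $\hat P_i$ is the empirical distribution. Its analysis is standard.

**Proposition 1.** *Under* **(C)** *and* **(D)**, *if $m_*\ge C\ell/(a\epsilon^2)$, then $\mathbb E\sum_{i\le K}|\hat\pi_i-\pi_i|\le8\epsilon$.*

*Proof.* Fix $i$, and call $x$ heavy if $P_i(x)\ge a/8$. Pack the other cells greedily into at most $8/a+1$ groups, each of $P_i$-mass at most $a/4$. Consider these requirements:

- Each group has $\hat P_i$-mass below $a/2$.
- Each heavy $x$ has $|\hat P_i(x)-P_i(x)|\le\epsilon P_i(x)$ and $K\hat P_0(x)\ge(w_i-\epsilon)P_i(x)$.
- $K\hat P_0(x_i)\le(w_i+\epsilon)P_i(x_i)$.

There are $O(1/a)$ inequalities. By (1) and Bernstein's inequality, each fails with probability at most $2e^{-cm_*a\epsilon^2}$. So all hold with probability at least $1-\epsilon$. In that case
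$$
\frac{w_i-\epsilon}{1+\epsilon}\le\hat w_i\le\frac{w_i+\epsilon}{1-\epsilon},
$$
and $|\hat w_i-w_i|\le6\epsilon$. Otherwise the error is at most $2$. ∎

## 4 Class Proportion Estimation

Define the minimax error
$$
\mathcal E(K,m,n,a)=\inf_{\hat\pi}\ \sup\ \mathbb E|\hat\pi-\pi_M|,
$$
where the supremum is over all problems satisfying **(C)** and **(D)**. Estimators may be randomized and may depend on $a$. Let $\rho$ be as in the abstract.

### 4.1 A Lower Bound

**Proposition 2.** *For all $K,m,n\ge1$,*
$$
\mathcal E(K,m,n,a)\ge\frac{c\,\rho}{\log^2(1/a)}.
$$
*The terms involving $m$ remain lower bounds if $P_0$ is known. The term involving $n$ remains a lower bound if $P_1,\dots,P_K$ are known.*

The proof is in Appendix A. Its examples use finitely many cells, their known classes have disjoint supports, and they satisfy **(B)** for all $M$ classes. Replacing the cells by uniform distributions on disjoint balls or boxes gives the same bound for densities on $\mathbb R^d$ with anchor sets of those shapes.

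### 4.2 Cancelling the Biases

With Section 5 in mind, we estimate the more general quantity
$$
\theta(g)=\sum_{i\le K}\pi_i\,\mathbb E_{P_i}g_i,
$$
where $g_1,\dots,g_K:\mathcal X\to[-1,1]$ are given. The choice $g_i\equiv1$ yields $1-\pi_M$.

**Proposition 3.** *There is an absolute constant $C_1\ge1$ with the following property. If*
$$
\log K\ge\frac{C_1\ell^3}{\sqrt a},\qquad
m\ge\frac{C_1\ell^2}{a^{3/4}\epsilon},\qquad
m_*\log K\ge\frac{C_1\ell^4}{a^{3/2}\epsilon^2}, \tag{2}
$$
*then some estimator satisfies $\mathbb E|\hat\theta-\theta(g)|\le C\epsilon$ for every problem obeying* **(C)** *and* **(D)**.

The estimator is constructed in Appendix B.

### 4.3 The Minimax Rate

**Theorem 1.** *For all $K,m,n\ge1$ and $0<a\le a_0$,*
$$
\frac{c\,\rho}{\log^2(1/a)}\ \le\ \mathcal E(K,m,n,a)\ \le\ C\rho\log^2\frac1{a\rho}.
$$
*The upper bound also holds for estimating any $\theta(g)$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, put $\epsilon=C_2\rho\log^2(1/(a\rho))$ with $C_2$ large. We may assume $\epsilon\le1/2$, and hence $\rho<1$. Since $\epsilon\ge\rho$, we have $\epsilon\ge C_2\rho\ell^2$. The definition of $\rho$ then gives
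$$
m\ge\frac{C_2\ell^2}{a^{3/4}\epsilon},\qquad
m_*a(1+\sqrt a\log K)\ge\frac{C_2^2\ell^4}{\epsilon^2}.
$$
If $\sqrt a\log K\ge C_1\ell^3$, then (2) holds. Otherwise $m_*\ge C_2^2\ell/(2C_1a\epsilon^2)$, and Proposition 1 applies. In that case $\sum_i\hat\pi_i\mathbb E_{\hat P_i}g_i$ has mean absolute error at most $8\epsilon+m^{-1/2}\le9\epsilon$. ∎

The logarithmic factors involve $K$ only through $\rho$. This yields an exact condition for consistency.

**Corollary 1.** *Fix $a\le a_0$. Along any sequence of triples $(K,m,n)$, the minimax error tends to zero if and only if $m\to\infty$ and $n\log(2K)/K\to\infty$.*

So the test sample may be smaller than the number of classes. On the other hand, the requirement of Sanderson and Scott that the per-class training size diverge cannot be weakened to $Km\to\infty$.

The anomaly proportion can also be estimated when most anchors are absent from the training data. Let $a\to0$, and take $m\asymp\log K\asymp a^{-4/5}$ and $n=mK$. Then $\rho\asymp a^{1/20}$, and the minimax error vanishes. Yet an anchor of mass $a$ appears in its class's sample with probability only $O(a^{1/5})$.

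## 5 Anomaly Rejection

The discrimination rule of Sanderson and Scott minimizes an estimate of the risk $R(f)=\sum_{i=1}^M\pi_iP_i(f\ne i)$ of a classifier $f:\mathcal X\to\{1,\dots,M\}$. Their estimate rests on the identity
$$
R(f)=P_0(f\ne M)+\sum_{i\le K}\pi_i\,[P_i(f\ne i)-P_i(f\ne M)]. \tag{3}
$$
Theorem 1 determines how accurate any such estimate can be.

**Corollary 2.** *Under* **(C)** *and* **(D)**, *the risk of any fixed classifier can be estimated with mean absolute error at most $C\rho\log^2(1/(a\rho))$. For the classifier $f\equiv M$, every estimator has worst-case error at least $c\rho/\log^2(1/a)$.*

*Proof.* The sum in (3) is $\theta(g)$ for $g_i=\mathbf 1_{\{f\ne i\}}-\mathbf 1_{\{f\ne M\}}$. The empirical version of the first term has error at most $n^{-1/2}$. This is at most $\rho$, because $a(1+\sqrt a\log K)\le K$. For $f\equiv M$ we have $R(f)=1-\pi_M$. ∎

In particular, take any family of classifiers containing the rule that always rejects. The worst-case expected uniform deviation, whose convergence is the subject of their Proposition 4, obeys this lower bound whatever risk estimator is used.

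## 6 Conclusion

The accumulation of error in CPE with an unobserved class is intrinsic to the problem over a very wide range of $K$. In the worst case, no method improves on subtraction by more than logarithmic factors until $\log K$ reaches $a^{-1/2}$. Cancellation is possible after that, down to the floor $a^{-3/4}/m$.

The estimator of Proposition 3 needs an enormous number of classes, and its role is to show that the lower bound is tight. We have not determined the exact logarithmic factors, or the rate when anchors range over a general VC class of overlapping sets.

## Appendix

Auxiliary symbols are local to each appendix. We write $|\cdot|$ for the Euclidean norm and $T_k$ for the Chebyshev polynomial of degree $k$.

## A Proof of Proposition 2

### A.1 Two Priors

**Lemma 1.** *For each integer $k\ge1$, put $I_k=[1/(16k^2),1]$. There are probability measures $\alpha_k$ on $\{0\}\cup I_k$ and $\alpha'_k$ on $I_k$ whose moments agree up to order $k$, with $\alpha_k(\{0\})\ge15/16$.*

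*Proof.* Let $\beta=1/(16k^2)$. Let $t_0<\dots<t_k$ be the points of $I_k$ at which $T_k((1+\beta-2t)/(1-\beta))$ takes the values $1,-1,1,\dots$. Lagrange interpolation gives $p(0)=\sum_jl_jp(t_j)$ for all polynomials of degree at most $k$, where $l_j$ has sign $(-1)^j$. Hence
$$
\sum_jl_j=1,\qquad\sum_j|l_j|=T_k\Big(\frac{1+\beta}{1-\beta}\Big)=\cosh(2k\operatorname{artanh}\sqrt\beta).
$$
The positive weights therefore sum to
$$
\cosh^2(k\operatorname{artanh}\sqrt\beta)\le\cosh^2(\operatorname{artanh}\tfrac14)=16/15.
$$
Normalize the measures $\delta_0+\sum_{l_j<0}|l_j|\delta_{t_j}$ and $\sum_{l_j>0}l_j\delta_{t_j}$, which both have this mass. ∎

For a small constant $c_1$, to be fixed before $a_0$, set
$$
k=\lceil2\log(1/a)\rceil,\quad\beta=\frac1{16k^2},\quad\lambda=\frac k{25},\quad
D=\big\lfloor\sqrt{c_1\beta/a}\big\rfloor,\quad N=64D^2.
$$
For small $a$ we have $\lambda\ge1$, $D\ge1$ and $N\le1/a$. For a vector $\xi=(\xi_0,\dots,\xi_N)$, write $\xi_*=\min_j\xi_j$. Put $z_0=\beta$ and $z_1=0$.

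**Lemma 2.** *There are laws $\Pi_0,\Pi_1$ on $\mathbb R^{N+1}$, with $\xi_0=\beta$ almost surely, whose expectations $\mathbb E_0,\mathbb E_1$ satisfy the following for $h=0,1$.*

*(i) $\mathbb E_h\big[(1+\|\xi\|_\infty^2)\mathbf 1\{\xi\notin[0,1]^{N+1}\}\big]\le Ca$.*

*(ii) $\mathbb E_h|\xi_*-z_h|\le\beta/15$.*

*(iii) Let $G$ be entire on $\mathbb C^{N+1}$, with $|G(\zeta)|\le\Psi(|\operatorname{Im}\zeta|)$ for a nondecreasing function $\Psi$. Then for every $v\ge1/\lambda$,*
$$
|\mathbb E_0G-\mathbb E_1G|\le2\,(8Ne^{-\lambda v/2})^D\,\Psi(v\sqrt D).
$$

*Proof.* We first build two laws on the line whose difference has no low frequencies. Fix a real even Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Bounding $\omega^k\hat\varphi(\omega)$ and its fourth derivative gives
$$
(1+x^4)|\varphi^{(k)}(x)|\le Ck^42^k\le C3^k.
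$$

Let $\tau=\alpha_k-\alpha_k'$, and let $\psi$ be the convolution of $\tau$ with $\lambda\varphi(\lambda\,\cdot)$. The measure $\tau$ lives on $[0,1]$ and annihilates polynomials of degree at most $k$. Taylor's formula with integral remainder therefore gives
$$
\int(1+x^2)|\psi(x)|\,dx\le\frac{C(3\lambda)^k}{k!}\le Ce^{-k}\le Ca^2. \tag{S.1}
$$
Since $\int\psi=0$, its positive and negative parts $\psi_\pm$ have a common mass $\eta$. Define
$$
\mu=\frac{\alpha_k+\psi_-}{1+\eta},\qquad\mu'=\frac{\alpha'_k+\psi_+}{1+\eta},\qquad
\sigma=\mu-\mu'=\frac{\tau-\psi}{1+\eta}.
$$
Then $\mu,\mu'$ are probability measures, and $\hat\sigma=0$ on $[-\lambda,\lambda]$.

Under $\Pi_0$ draw $u\sim\alpha_D$, and under $\Pi_1$ draw $u\sim\alpha'_D$. Given $u$, draw $\xi_1,\dots,\xi_N$ independently from $\mu_u=\mu'+u\sigma$.

Call a draw exceptional if it comes from one of the $\psi_\pm$ components. Let $B$ be the event that some draw is exceptional. It is independent of $u$, and (S.1) gives
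$$
\mathbb E_h[(1+\|\xi\|_\infty^2)\mathbf 1_B]\le CNa^2\le Ca.
$$
This proves (i).

Conditionally on $B^c$, we have $\xi_*\in\{0,\beta\}$. Under $\Pi_0$, $\xi_*=\beta$ whenever $u=0$, which has probability at least $15/16$. Under $\Pi_1$, we have $Nu\ge4$, so $\xi_*\ne0$ with probability at most $e^{-15/4}<1/16$. Thus $\mathbb E_h|\xi_*-z_h|\le\beta/16+Ca$, which proves (ii).

For (iii), let $f$ be an entire function of one variable that is bounded on $|\operatorname{Im}z|\le v$. Integrating $f(z)/\sinh(\pi(z-x)/(2v))$ around this strip gives, for real $x$,
$$
f(x)=\int\frac{f(t+\mathrm iv)+f(t-\mathrm iv)}2\,\kappa(x-t)\,dt,\qquad
\kappa(x)=\frac1{2v\cosh(\pi x/(2v))}. \tag{S.2}
$$
Here $\hat\kappa(\omega)=\operatorname{sech}(v\omega)$, which is convex for $\omega\ge\lambda$ because $\lambda v\ge1$.

Replace $\hat\kappa$ on $[0,\lambda]$ by its tangent at $\lambda$, and extend evenly. The resulting function is continuous, even, convex on $[0,\infty)$, and tends to zero. By Pólya's criterion it is the Fourier transform of a positive measure. The mass of that measure is its value at zero, which is at most
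$$
(1+\lambda v)\operatorname{sech}(\lambda v)\le4e^{-\lambda v/2}.
$$
The replacement does not change $\hat\sigma\hat\kappa$. Hence $\|\sigma*\kappa\|_1\le8e^{-\lambda v/2}$.

Now let $F(u)=\mathbb E[G\mid u]$. This is a polynomial, and
$$
\frac{F^{(D)}(u)}{D!}=\sum_{J\subseteq\{1,\dots,N\},\ |J|=D}\ \int G\,d\sigma^{\otimes J}\,d\mu_u^{\otimes J^c}.
$$
Apply (S.2) in each coordinate of $J$. Every resulting imaginary shift has norm $v\sqrt D$. So for $u\in[0,1]$,
$$
|F^{(D)}(u)|/D!\le N^D(8e^{-\lambda v/2})^D\Psi(v\sqrt D).
$$
On $[0,1]$, $F$ differs from its Taylor polynomial of degree $D-1$ at zero by at most this amount. That polynomial has the same mean under $\alpha_D$ and $\alpha_D'$, which proves (iii). ∎

Put $b=\sqrt{3a}$, and let $0<\gamma\le1$. We use two consequences of (iii).

**Quadratic growth.** For any $\nu>0$,
$$
\Psi(t)=e^{2\nu b^2\gamma^2t^2},\quad
\gamma\le\frac c{\sqrt{\nu a(1+\sqrt a\log K)}}
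\quad\Longrightarrow\quad|\mathbb E_0G-\mathbb E_1G|\le\frac1{4K}. \tag{S.3}
$$
To see this, let $L=\log(8N)+\log(8K)/D$. Then $L\le Ck(1+\sqrt a\log K)$, so the condition on $\gamma$ ensures $\gamma^2\le\lambda^2/(32\nu b^2L)$. With $v=4L/\lambda$, the bound in (iii) is at most $2(8Ne^{-2L}e^L)^D=1/(4K)$.

**Linear growth.** We also have
$$
\Psi(t)=e^{2mb\gamma t},\quad\gamma\le\frac c{a^{3/4}m}
\quad\Longrightarrow\quad\mathbb E_0G=\mathbb E_1G. \tag{S.4}
$$
Indeed, $\lambda\sqrt D\ge ca^{-1/4}$, so the condition ensures $2mb\gamma\sqrt D\le\lambda D/4$. Now let $v\to\infty$.

### A.2 Two Families of Problems

Use the cells $(i,j)$, for $1\le i\le K$ and $j\in\{\circ,0,\dots,N\}$, and one further cell $\infty$. Class $i$ is supported on the block $\{(i,j)\}_j$. Under hypothesis $h$, draw $\xi^1,\dots,\xi^K$ independently from $\Pi_h$.

In each family we specify $P_0,\dots,P_K$, with $P_0(\infty)>0$, and then set
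$$
\pi_i=\min_{x:\,P_i(x)>0}\frac{P_0(x)}{P_i(x)},\qquad
\pi_MP_M=P_0-\sum_{i\le K}\pi_iP_i.
$$
The blocks are disjoint, so this defines a valid mixture. A cell attaining the $i$th minimum belongs only to class $i$, and the cell $\infty$ belongs only to class $M$. Write $s=(N+1)b^2\le195c_1\beta$.

**Family I: $P_0$ is fixed.** Let
$$
P_0(i,\circ)=\frac2{6K},\qquad P_0(i,j)=\frac{b^2}{6K}\quad(0\le j\le N),
$$
and put the remaining mass at $\infty$. For $y\in\mathbb R^{N+1}$, define a unit vector $S(y)$ by
$$
S_\circ(y)=\cos|y|,\qquad S_j(y)=y_j\frac{\sin|y|}{|y|}.
$$
Set $y^i_j=b(1-\gamma\xi^i_j)$ and $P_i(i,j)=S_j(y^i)^2$. Then $\pi_i=w(\xi^i)/(6K)$, where
$$
w(\xi)=\min\Big\{\frac2{S_\circ(y)^2},\ \min_{0\le j\le N}\frac{b^2}{S_j(y)^2}\Big\}\le2+s\le3.
$$
The first inequality holds because the denominators sum to one. Hence **(D)** holds. A minimizing cell has $P_i$-mass at least $b^2/w\ge a$, so **(C)** holds for every value of the $\xi^i$.

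Let $A(t)=t/\sin^2\sqrt t$, which is smooth on $[0,1]$ with $A(0)=1$. Suppose that $\gamma\|\xi\|_\infty\le1$ and $\gamma|\xi_*|\le1/10$. Then $\big||y|^2-s\big|\le3\gamma s\|\xi\|_\infty$. For small $s$ the inner minimum is below $2$, and so
$$
w(\xi)=\frac{A(|y|^2)}{(1-\gamma\xi_*)^2}
=A(s)+2\gamma\xi_*+O(\gamma^2\xi_*^2+\gamma s\|\xi\|_\infty).
$$
On $[0,1]^{N+1}$, where $0\le\xi_*\le\beta$, the remainder is $O(\gamma(\beta^2+s))$.

For arbitrary $\xi$, the difference $w-A(s)-2\gamma\xi_*$ is $O(\gamma\|\xi\|_\infty)$. This follows from the expansion when $\gamma\|\xi\|_\infty\le1/10$, and from $0\le w\le3$ otherwise. Lemma 2(i) now gives
$$
\mathbb E_h|w-A(s)-2\gamma\xi_*|\le C\gamma(\beta^2+s+a). \tag{S.5}
$$

**Family II: $P_1,\dots,P_K$ are fixed.** Let $P_i(i,j)=b^2$ for $0\le j\le N$, and let $P_i(i,\circ)=1-s$. All these masses are at least $a$, so **(C)** holds. Set $y^i_j=b(1+\gamma\xi^i_j)$ and $P_0=W/Z$, where
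$$
W(i,j)=\frac{(y^i_j)^2}K,\quad W(i,\circ)=\frac2K,\quad W(\infty)=3,\quad
Z=5+\frac1K\sum_i|y^i|^2.
$$
Then $\pi_i=w(\xi^i)/(KZ)$, where now
$$
w(\xi)=\min_j(1+\gamma\xi_j)^2\le(1+\beta)^2<2.
$$
So **(D)** holds. When $\gamma\|\xi\|_\infty\le1$, we have $w=(1+\gamma\xi_*)^2$. The preceding argument therefore gives (S.5) with $1$ in place of $A(s)$. Lemma 2(i) also gives $\mathbb E_h|Z-5-s|\le C\gamma s$.

**Separation.** Take $(Z_0,A_0)=(6,A(s))$ in Family I and $(5+s,1)$ in Family II. In both cases,
$$
\mathbb E_h\Big|Z_0(1-\pi_M)-A_0-\frac{2\gamma}K\sum_i\xi^i_*\Big|\le C\gamma(\beta^2+s+a).
$$
This constant $C$ does not depend on $c_1$. Choose $c_1$, and then $a_0$, so that the right side is at most $\gamma\beta/15$. Put $t_h=1-(A_0+2\gamma z_h)/Z_0$. By Lemma 2(ii),
$$
\Delta:=|t_0-t_1|=\frac{2\gamma\beta}{Z_0}\ge\frac{\gamma\beta}3,\qquad
\mathbb E_h|\pi_M-t_h|\le\frac\Delta{10}. \tag{S.6}
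$$

### A.3 Indistinguishability

**Lemma 3.** *The map $S$ extends to an entire function on $\mathbb C^{N+1}$, with $\sum_j|S_j(\zeta)|^2\le\cosh(2|\operatorname{Im}\zeta|)$. The sum includes $j=\circ$.*

*Proof.* Give $\zeta$ a zero $\circ$-coordinate, and let $Q_\zeta=\zeta e_\circ^{\mathsf T}-e_\circ\zeta^{\mathsf T}$. Comparing power series shows that $S(\zeta)=\exp(Q_\zeta)e_\circ$.

Write $\zeta=y+\mathrm iv$ and $\exp(tQ_\zeta)e_\circ=U(t)+\mathrm iV(t)$, with all four vectors real. Since $Q_\zeta$ is antisymmetric, $|U|^2-|V|^2=1$. Also $V'=Q_yV+Q_vU$, where $Q_y$ is antisymmetric and $Q_v$ has operator norm $|v|$. Hence
$$
(|V|^2)'\le2|v|\,|V|\sqrt{1+|V|^2}.
$$
Wherever $V\ne0$, the function $\operatorname{arsinh}|V|$ thus grows at rate at most $|v|$. Since $V(0)=0$, we get $|V(1)|\le\sinh|v|$. The sum in the lemma equals $1+2|V(1)|^2\le\cosh(2|v|)$. ∎

In Family I, the test sample has a fixed law and is independent of the training samples. Let $G(\xi)$ be the probability of any given event for one class's training sample. It is a sum of products $\prod_{l=1}^mS_{j_l}(y)^2$ over distinct sequences $(j_1,\dots,j_m)$. By Lemma 3,
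$$
|G(\zeta)|\le\cosh(2b\gamma|\operatorname{Im}\zeta|)^m.
$$
Since $\cosh x\le\min\{e^{x^2/2},e^{|x|}\}$, we may use either (S.3) with $\nu=m$ or (S.4). The $K$ classes are independent. Under either condition on $\gamma$, the two laws of the full data are therefore within total variation $1/4$.

In Family II, the training samples carry no information. First suppose that the test sample has Poisson size with mean $nZ$. Given the $\xi^i$, its cell counts are independent Poisson variables with means $nW(x)$. Under each prior, different blocks are then independent. The counts at $(i,\circ)$ and $\infty$ have fixed laws.

Let $G(\xi)$ be the probability of any event for the remaining counts of one block, and put $\nu=n/K$. Summing the absolute values of the Poisson probabilities shows that $G$ is entire, with
$$
|G(\zeta)|\le\exp\Big(\nu\sum_j\big(|y_j|^2-\operatorname{Re}(y_j^2)\big)\Big)
=\exp\big(2\nu b^2\gamma^2|\operatorname{Im}\zeta|^2\big).
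$$
Under the condition in (S.3), the two laws of the counts are within total variation $1/4$.

Randomly ordering the points and keeping the first $n$ produces the actual test sample, unless fewer than $n$ points were drawn. Since $Z\ge5$, that event has probability at most $e^{n-1-5n(1-1/e)}<1/20$. So the actual data laws are within total variation $1/4+1/10$.

In both families the total variation is below $1/2$. Every estimator therefore satisfies
$$
\mathbb E_0|\hat\pi-t_0|+\mathbb E_1|\hat\pi-t_1|\ge\Delta/2.
$$
By (S.6), its worst-case error for $\pi_M$ is at least $\Delta/4-\Delta/10\ge\gamma\beta/20$. We may take $\gamma=c\min\{1,x\}$, where $x$ is any one of
$$
\frac1{\sqrt{ma(1+\sqrt a\log K)}},\qquad\frac1{a^{3/4}m},\qquad
\sqrt{\frac K{na(1+\sqrt a\log K)}}.
$$
The largest choice is at least $c\rho/3$. Since $\beta\ge c/\log^2(1/a)$, the proposition follows. ∎

## B Proof of Proposition 3

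Set aside two examples $X_i',X_i''$ from each class, and rename the remaining sample size $m$. By discarding data, assume also that $m\le\lceil C_1\ell^4a^{-3/2}\epsilon^{-2}\rceil$. Conditions (2) still hold with $C_1/2$ in place of $C_1$. Put
$$
k=\lceil100\ell\rceil,\quad H=\lceil k^2/a\rceil,\quad D=\lceil k\sqrt H\rceil,\quad
\delta=\frac{\epsilon\sqrt a}{18},\quad\lambda=\frac{10k}\delta.
$$
Then $D\le H$, $D\le C\ell^2/\sqrt a$, and $D\lambda^2\le C\ell^4a^{-3/2}\epsilon^{-2}$.

We use three classical bounds for the Bessel function $J_0$ and the Laguerre polynomials $L_u$:

- $\max\{-1,1-x^2/4\}\le J_0(x)\le1$ for real $x$.
- $|J_0(x)|\le1/2$ for $x\ge2$.
- $|L_u(x)|\le e^{x/2}$ for $x\ge0$ and all integers $u\ge0$ (Szegő, 1975, (7.21.3)).

### B.1 A Test for One Cell

Draw a vector in $\mathbb R^2$ whose coordinates are independent, with density proportional to $(\sin(3x/\delta)/(3x/\delta))^{2k}$. Rotate it uniformly at random, and call the result $U$. Its characteristic function vanishes outside the disc of radius $9k/\delta$. Also $\Pr(|U|>\delta)\le C4^{-k}$, because
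$$
\int(\sin x/x)^{2k}dx\ge c/\sqrt k,\qquad\int_{|x|>2}x^{-2k}dx\le4^{1-k}/k.
$$

Let $U'$ be an independent copy of $U$. For $t\in[0,2]$, define
$$
E_t=\{(z,z')\in\mathbb R^2\times\mathbb R^2:\ |z|\le2,\ |z'|\le\sqrt t\,|z|-3\delta\}.
$$
For $p,r\ge0$, choose any $z,z'$ with $|z|^2=p$ and $|z'|^2=r$, and let
$$
q_t(p,r)=\big[1-J_0(2\sqrt{p/a})^{2k}\big]\,\Pr\big((z+U,z'+U')\in E_t\big).
$$
The first factor lies between $0$ and $\min\{1,2kp/a\}$. It is at least $1-4^{-k}$ when $p\ge a$. Perturbing $z$ and $z'$ by at most $\delta$ each changes $\sqrt t|z|-|z'|$ by less than $3\delta$. Therefore
$$
\begin{aligned}
&0\le q_t(p,r)\le\min\{1,2kp/a\}&&\text{always},\\
&q_t(p,r)\le C4^{-k}kp/a&&\text{if }r\ge tp,\\
&q_t(p,r)\ge1-C4^{-k}&&\text{if }a\le p\le1\text{ and }\sqrt{tp}-\sqrt r\ge6\delta.
\end{aligned}\tag{S.7}
$$

As a function of $z$, the first factor is the Fourier transform of a signed measure of total variation at most $2$, supported in the disc of radius $4k/\sqrt a$. The Fourier transform of the second factor is bounded by $\operatorname{vol}(E_t)\le C$ and supported in a product of two discs of radius $9k/\delta$. Multiplying the factors and averaging over rotations gives
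$$
q_t(p,r)=\int J_0(|\omega|\sqrt p)\,J_0(|\omega'|\sqrt r)\,d\sigma_t(\omega,\omega').
$$
Here $\sigma_t$ is a real signed measure on $\{|\omega|,|\omega'|\le\lambda\}$, of total variation at most $C\lambda^4$. Its $\omega'$-marginal is zero, because $q_t(0,\cdot)=0$.

If $Y$ is Poisson with mean $\nu p$, the series for $L_u$ and $J_0$ give $\mathbb EL_Y(x)=J_0(2\sqrt{x\nu p})$. With $\nu=m/8$ and $\nu'=n/(8K)$, define
$$
\hat q_t(u,u')=\int L_u\Big(\frac{|\omega|^2}{4\nu}\Big)L_{u'}\Big(\frac{|\omega'|^2}{4\nu'}\Big)\,d\sigma_t.
$$
Evaluated at independent Poisson counts with means $\nu p$ and $\nu'r$, this is unbiased for $q_t(p,r)$. Moreover,
$$
\hat q_t(0,u')=0,\qquad|\hat q_t|\le B:=C\lambda^4e^{2\lambda^2/m_*}. \tag{S.8}
$$
After averaging over the second count only, the bound improves to $B_1:=C\lambda^4e^{\lambda^2/m}$.

### B.2 Combining the Cells

Let $\mathcal X'$ be the set of cells that occur at most once among $X'_1,\dots,X'_K$. By **(C)**, it always contains every anchor. Put $s_x=\sum_{i\le K}P_i(x)$. Markov's inequality gives
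$$
\Pr(x\in\mathcal X')\le2\prod_{i\le K}(1-P_i(x)/2)\le2e^{-s_x/2}.
$$
Since $\sum_xs_x=K$,
$$
\mathbb E\sum_{x\in\mathcal X'}s_x^2\le2K. \tag{S.9}
$$
Until the last step, we condition on $\mathcal X'$.

Fix $i$. Let $W_t$ be a sum of independent Bernoulli variables with means $q_t(P_i(x),r(x))$, for $x\in\mathcal X'$. By (S.7), $\mathbb EW_t\le2k/a\le H/50$.

If $t\le w_i$, then (1) and (S.7) give $\Pr(W_t=0)\ge1-C\epsilon$. If $w_i+\epsilon\le t\le2$, then
$$
\sqrt{tP_i(x_i)}-\sqrt{r(x_i)}\ge\sqrt a\,(\sqrt t-\sqrt{w_i})\ge6\delta,
$$
so $\Pr(W_t=0)\le C\epsilon$.

To approximate this probability, let
$$
\Phi(u)=T_D\Big(\frac{H+1-2u}{H-1}\Big)\Big/\,T_D\Big(\frac{H+1}{H-1}\Big).
$$
The denominator equals $\cosh(2D\operatorname{artanh}H^{-1/2})\ge4^k$. So $\Phi(0)=1$, and $|\Phi|\le4^{-k}$ on $[1,H]$. For integers $u>H\ge D$,
$$
|\Phi(u)|\Pr(W_t=u)\le\Big(\frac{6u}H\Big)^u\Big(\frac{eH}{50u}\Big)^u\le3^{-u}.
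$$
It follows that $|\mathbb E\Phi(W_t)-\Pr(W_t=0)|\le2\cdot4^{-k}$. Hence
$$
\Big|\int_0^2\mathbb E\Phi(W_t)\,dt-w_i\Big|\le C\epsilon. \tag{S.10}
$$

Newton's formula gives $\Phi(u)=\sum_{j\le D}d_j\binom uj$. Here $|d_j|\le2^j$, because $|\Phi|\le1$ on $\{0,\dots,D\}$. Thus
$$
\mathbb E\Phi(W_t)=\sum_{J\subseteq\mathcal X',\ |J|\le D}d_{|J|}\prod_{x\in J}q_t(P_i(x),r(x)). \tag{S.11}
$$

### B.3 The Estimator

For the analysis, extend each sample to an infinite iid sequence. Draw independent Poisson variables $N_1,\dots,N_K$ with mean $m/8$, and $N_0$ with mean $n/8$. Let $N_i(x)$ count the occurrences of $x$ among the first $N_i$ points of sample $i$. These counts are independent and Poisson. Define
$$
\tilde w_i=\int_0^2\sum_{J\subseteq\mathcal X',\ |J|\le D}d_{|J|}\prod_{x\in J}\hat q_t(N_i(x),N_0(x))\,dt,
\qquad Y_i=\tilde w_i\,\mathbf 1_{\{N_i\le m\}}\,g_i(X_i'').
$$
If $N_0\le n$, the estimator $\hat\theta$ is $\bar Y=K^{-1}\sum_iY_i$, clipped to $[-1,1]$. Otherwise it is zero. It uses only the available data.

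By (S.8), only cells seen in sample $i$ contribute to $\tilde w_i$. Hence $|\tilde w_i|\le2(1+2N_iB)^D$. After averaging over the test sample, the same bound holds with $B_1$ in place of $B$.

Our cap on $m$ gives $D\log(Cm\lambda^4/\epsilon)\le C\ell^3a^{-1/2}\log C_1$. Also, (2) implies $m\ge cC_1\ell^3a^{-1/2}$, because $\ell\le4(a\epsilon)^{-1/4}$. Together with (2) and the bound on $D\lambda^2$, these show that for sufficiently large $C_1$,
$$
D\le m,\qquad(1+2mB_1)^D\le e^{m/4},\qquad
\Lambda:=2(1+2mB)^D\le\frac{\epsilon\sqrt K}m. \tag{S.12}
$$

**Bias.** Independence of the counts, (S.10) and (S.11) give $|\mathbb E\tilde w_i-w_i|\le C\epsilon$. The integrable bound above justifies interchanging sums and expectations.

For $N_i>m$, (S.12) gives
$$
(1+2N_iB_1)^D\le e^{m/4}(N_i/m)^D\le e^{m/4}e^{N_i-m}.
$$
Since $\mathbb Ee^{N_i-m}\le e^{-3m/4}$, averaging first over the test sample yields
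$$
|\mathbb E\,\tilde w_i\mathbf 1_{\{N_i>m\}}|\le2e^{-m/2}\le\epsilon.
$$
The point $X_i''$ is independent of all the counts. Therefore $|\mathbb E[\bar Y\mid\mathcal X']-\theta(g)|\le C\epsilon$.

**Variance.** We have $|Y_i|\le\Lambda$. Condition further on the training data and on $N_1,\dots,N_K$. The conditional mean of $Y_i$ depends only on $\mathcal X'$ and the remaining data of class $i$. Given $\mathcal X'$, these means are independent, so they contribute at most $K\Lambda^2$ to the variance of $\sum_iY_i$.

Given the training data, $Y_i$ and $Y_l$ are independent unless the first $m$ points of samples $i$ and $l$ share a cell of $\mathcal X'$. The expected number of such ordered pairs $i\ne l$ is at most $m^2\sum_{x\in\mathcal X'}s_x^2$. By (S.9) and (S.12),
$$
\mathbb E\operatorname{Var}(\bar Y\mid\mathcal X')\le\frac{\Lambda^2(2K+2m^2K)}{K^2}\le4\epsilon^2.
$$

Clipping cannot increase the error, since $|\theta(g)|\le1$. Finally, $n\ge m_*\log K\ge\epsilon^{-2}$, so $\Pr(N_0>n)\le e^{-3n/4}\le\epsilon$. Combining these bounds gives $\mathbb E|\hat\theta-\theta(g)|\le C\epsilon$. ∎
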